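# Smoothed functional-based policy gradient with a fixed radius: A threshold for spurious stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the smoothing radius $\mu$ of a smoothed functional (SF) policy gradient algorithm has to tend to zero, and show that for tabular softmax policies it does not. In every finite episodic Markov decision process (MDP) and for every $\mu\le1$, the smoothed gradient is an ascent direction for the true value function, with relative error at most $\frac32\mu^2$. With $A$ actions, smoothing creates no stationary point when $\mu\le\sqrt{A/2}$, whatever the number of states, the horizon and the rewards. This order is sharp: when $\mu\ge C\sqrt A$, for an absolute constant $C$, smoothing can make a nearly worst policy stationary. We deduce that the off-policy SF algorithm with a fixed radius converges almost surely to the optimal value under a standard exploration condition. We also give a non-asymptotic bound that has no bias term.

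## 1 Introduction

An SF policy gradient algorithm evaluates two randomly perturbed copies of the current policy and moves toward the better one. On average it follows the gradient of $J_\mu$, the mean of the value function $J$ over a ball of radius $\mu$. Vijayan and Prashanth [17] combine this scheme with importance sampling in their algorithm OffP-SF. They allow any $\mu\in(0,1]$ and bound the bias $\|\nabla J_\mu-\nabla J\|$ by $\mu dL/2$, where $d$ is the dimension and $L$ is a smoothness constant. To remove the bias they take $\mu=N^{-1/2}$ in a run of $N$ iterations.

This is the usual treatment. The analyses in [4, 6, 13] tie the radius to the target accuracy. The relative error bounds in [2] require a radius proportional to the gradient norm. For general Lipschitz policy classes, fixed parameter noise can cause a loss proportional to the noise level [11].

We ask how large a *fixed* radius can be before it changes the optimization landscape of an MDP. For tabular softmax policies, a nonconstant $J$ has no stationary point. It is not evident that $J_\mu$ inherits this property. The perturbation is frozen during an episode, so the agent performs a random walk in a random environment, and the usual policy improvement argument does not apply. The effect of a perturbation also compounds along a trajectory, which suggests that the radius should shrink with the horizon.

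We prove that the critical radius is of order $\sqrt A$, uniformly over the number of states and the horizon. In particular, every radius allowed in [17] is safe. Table 1 summarizes the consequences.

*Table 1: Guarantees for OffP-SF.*

| | [17], smooth policy classes | This paper, tabular softmax |
|---|---|---|
| Bound on the bias | $\mu dL/2$ | $\frac32\mu^2\lVert\nabla J(\theta)\rVert$ |
| Radius | $N^{-1/2}$ | any fixed $\mu\le1$ |
| Directions per iteration | $N$ | $1$ |
| Mean squared gradient norm, bounded episode length | $O(N^{-1/2})$ | $O(N^{-2/3})$ |
| Global convergence | left open | almost sure, under exploration |

The closest work on the softmax landscape concerns the unsmoothed objective. Exact gradient ascent converges globally [1, 9], and the Hessian of $J$ is bounded by a multiple of the gradient norm [10]. Such a Hessian bound controls the relative bias for small radii, but the resulting radius shrinks as the number of states grows. Our radius does not shrink, because an integration by parts over the ball cancels the leading error. To our knowledge, neither an MDP-independent safe radius nor a stationary point created by smoothing in a tabular MDP has been established before.

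Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions.

## 2 Problem formulation

An MDP has $S$ nonterminal states, a terminal state, $A\ge2$ actions, a transition kernel $P$, a start state $s_0$ and a discount factor $\gamma\in(0,1]$. Rewards are bounded, with means $r(s,a)$. Throughout, the terminal state is reachable from every state. Thus any policy that gives positive probability to all actions is *proper*: its episode length $T$ is almost surely finite from every state.

Let $d=SA$. For $\theta\in\mathbb R^d$, the tabular softmax policy is $\pi_\theta(a|s)\propto e^{\theta_{sa}}$. We call $x_s=(x_{sa})_a$ *block* $s$ of a vector $x\in\mathbb R^d$. The coordinate vectors are $e_{sa}$, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $P_\theta$ and $r_\theta$ be the transition matrix and mean reward of $\pi_\theta$ on the nonterminal states. Put
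$$W_\theta=(I-\gamma P_\theta)^{-1},\quad V_\theta=W_\theta r_\theta,\quad J(\theta)=V_\theta(s_0),\quad \nu_\theta(s)=W_\theta(s_0,s),$$
and $J^*=\sup J$. The advantage is $D_\theta(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\theta(s')-V_\theta(s)$. We use the policy gradient and performance difference formulas [16, 7]:
$$\frac{\partial V_\theta(s')}{\partial\theta_{sa}}=W_\theta(s',s)\,\pi_\theta(a|s)\,D_\theta(s,a),\tag{1}$$
$$J(\theta')-J(\theta)=\sum_{s,a}\nu_{\theta'}(s)\,\pi_{\theta'}(a|s)\,D_\theta(s,a).\tag{2}$$

The smoothed value function is
$$J_\mu(\theta)=\mathbb E\,J(\theta+h),\qquad h\text{ uniform on }\{\|h\|\le\mu\}.$$
By (1), every block of $\nabla J$ and of $\nabla J_\mu$ sums to zero.

## 3 Off-policy gradient algorithm

Fix a behavior policy $b$ with $b_{\min}=\min_{s,a} b(a|s)>0$, integers $m,n\ge1$, a radius $\mu$ and an initial point $\theta_0$. Iteration $k$ of OffP-SF has three steps.

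1. Draw $m$ fresh episodes under $b$, and define
$$\hat J_m(\theta)=\frac1m\sum_{j=1}^m\sum_{t<T^j}\gamma^tR^j_{t+1}\prod_{i\le t}\frac{\pi_\theta(a_i^j|s_i^j)}{b(a_i^j|s_i^j)}.$$
2. Draw independent uniform unit vectors $v_1,\dots,v_n$, and form
$$\widehat\nabla_k=\frac dn\sum_{i=1}^n\frac{\hat J_m(\theta_k+\mu v_i)-\hat J_m(\theta_k-\mu v_i)}{2\mu}\,v_i.\tag{3}$$
3. Set $\theta_{k+1}=\theta_k+\alpha_k\widehat\nabla_k$, with a deterministic step size $\alpha_k>0$.

We omit the projection used in [17], since optimal softmax policies generally lie at infinity. By [17, Lemma 6], which rests on [5, Lemma 2.1], the conditional mean of $\widehat\nabla_k$ given the past is $\nabla J_\mu(\theta_k)$.

## 4 Main results

**Definition 1.** A point $\theta$ is a *spurious stationary point* at radius $\mu$ if $\nabla J_\mu(\theta)=0$ and $\nabla J(\theta)\ne0$. The *critical radius* $\mu^*(A)$ is the infimum of the radii at which some MDP with $A$ actions has such a point.

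**Theorem 1 (Safe radii).** The following hold for every MDP and every $\theta$.

(i) If $\mu\le\sqrt{A/2}$, then $\|\nabla J_\mu(\theta)\|_1\ge\frac1{15}\|\nabla J(\theta)\|_1$.

(ii) If $\mu\le1$, then
$$\|\nabla J_\mu(\theta)-\nabla J(\theta)\|\le\tfrac32\mu^2\|\nabla J(\theta)\|,\qquad\langle\nabla J_\mu(\theta),\nabla J(\theta)\rangle\ge\tfrac1{15}\|\nabla J(\theta)\|^2.$$

*Proof.* See Section 5.1.

**Remark 1.** The order $\mu^2$ is exact. In a two-armed bandit with rewards $1$ and $0$, we have $J(\theta)\sim e^{\theta_1-\theta_2}$ as $\theta_1-\theta_2\to-\infty$. The relative bias then tends to $\mathbb Ee^{h_1-h_2}-1\ge\mu^2/4$.

**Theorem 2 (Unsafe radii).** There is an absolute constant $C$ with the following property. For every $A\ge2$ there is an MDP with $A$ actions, $\inf J=0$ and $J^*=1$, such that every radius $\mu\ge C\sqrt A$ has a spurious stationary point $\theta$ with
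$$J_\mu(\theta)\ge0.999,\qquad J(\theta)\le0.001.$$

*Proof.* See Section 5.2.

**Corollary 1.** For every $A\ge2$, we have $\sqrt{A/2}\le\mu^*(A)\le C\sqrt A$.

The results on the algorithm use the following assumptions.

**(A1)** Either $\gamma<1$, or every stationary policy is proper.

**(A2)** $\inf_\theta\nu_\theta(s)>0$ for every nonterminal state $s$.

**(A3)** $\sup_\theta\mathbb E|\hat J_m(\theta)|^p\le B^p$ for some $p>1$ and $B<\infty$.

Assumption (A2) plays the role of the exploring-starts condition in [1, 9]. Lemma 6 shows that (A1) implies (A3) for some $p\in(1,2]$.

**Theorem 3 (Global convergence).** Assume (A1), (A2), and (A3) with $p\in(1,2]$. Let $\mu\le\sqrt{A/2}$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^p<\infty$. Then $J(\theta_k)\to J^*$ almost surely.

In particular, under (A1) and (A2) alone, the conclusion holds for $\mu=m=n=1$ and $\alpha_k=1/(k+1)$.

*Proof.* See Section 5.3.

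**Theorem 4 (Non-asymptotic bound).** Assume (A3) with $p\in(1,3]$. Let $\mu\le1$ and $\alpha_k=N^{-1/p}$, and let $R$ be uniform on $\{0,\dots,N-1\}$, independently of the run. With $M=4\sqrt S\,dB/\mu$,
$$\mathbb E\|\nabla J(\theta_R)\|^2\le\frac{60B(1+M^p)+15M^{2\min(p,2)}}{N^{(p-1)/p}}.$$

*Proof.* See Section 5.3.

**Remark 2.** The proofs use only the unbiasedness of $\hat J_m$ and (A3). They therefore also cover independent on-policy rollouts of the perturbed policies. One may take $p=3$ in that case under (A1), and also off-policy when episode lengths are bounded. The resulting rate $N^{-2/3}$ has the same exponent that variance-reduced likelihood ratio methods attain for general policy classes [15].

**Remark 3.** An $O(1/N)$ bound is stated in [17] for a variance-reduced variant. We do not compare with it, because its proof (Lemma 18 there) treats the $n$ terms of (3) as independent, although they share the same episodes.

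## 5 Convergence analysis

### 5.1 Analysis of small radii

Fix $\theta$ and write $g=\nabla J(\theta)$. We first express every increment of $J$ as a linear function of $g$. The argument uses Cramer's rule, as in [12]. That relative perturbations of a Markov chain can be controlled regardless of its conditioning is known from [14]. We write $\mathbf E$ for expectation over the auxiliary vectors below, and $\mathbb E$ for expectation over $h$.

**Lemma 1.** There are random vectors $X$ and $Y^s$ in $\mathbb R^d$ such that, for all $h\in\mathbb R^d$,
$$J(\theta+h)-J(\theta)=\sum_s\psi_s(h)\sum_ag_{sa}e^{h_{sa}},\qquad\psi_s(h)=\frac{\mathbf Ee^{\langle Y^s,h\rangle}}{\mathbf Ee^{\langle X,h\rangle}}.\tag{4}$$
Every block of $X$ is a coordinate vector of $\mathbb R^A$. The same holds for $Y^s$, except that its block $s$ is zero.

*Proof.* Let $Z_s(h)=\sum_a\pi_\theta(a|s)e^{h_{sa}}$ and $L(h)=\operatorname{diag}(Z(h))(I-\gamma P_{\theta+h})$. Row $s$ of $L(h)$ is
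$$\sum_a\pi_\theta(a|s)e^{h_{sa}}\big(\mathbf 1\{\cdot=s\}-\gamma P(\cdot|s,a)\big).$$
Let $C_s(h)$ be the $(s_0,s)$ entry of the adjugate of $L(h)$. It does not involve row $s$, and
$$\nu_{\theta+h}(s)/Z_s(h)=C_s(h)/\det L(h).$$
Multilinearity in the rows gives a sum over deterministic policies $\omega$, with transition matrices $P_\omega$:
$$\det L(h)=\sum_\omega\det(I-\gamma P_\omega)\prod_{s'}\pi_\theta(\omega(s')|s')\,e^{h_{s'\omega(s')}}.$$
There is a corresponding expansion of $C_s(h)$ over choices of actions at the states $s'\ne s$, with adjugate entries in place of determinants.

All coefficients are nonnegative. Indeed, if $Q$ is substochastic and $0\le c<1$, then $\det(I-cQ)>0$ and $(I-cQ)^{-1}\ge0$, and we may let $c\uparrow1$.

Hence $\det L(h)/\det L(0)$ and $C_s(h)/C_s(0)$ are the moment generating functions of vectors $X$ and $Y^s$ of the stated form. If $C_s(0)=0$, then $C_s\equiv0$ and $\nu_\theta(s)=0$, and we choose $Y^s$ arbitrarily. In either case,
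$$\nu_{\theta+h}(s)\,\pi_{\theta+h}(a|s)=\psi_s(h)\,e^{h_{sa}}\,\nu_\theta(s)\,\pi_\theta(a|s).$$
Substitute this into (2) and use (1). ∎

Put $\sigma^2=\mu^2/(d+2)$ and $\tau=S\sigma^2$. Note that $\tau\le\mu^2/A$.

**Lemma 2.** We have $\mathbb Ee^{\langle\xi,h\rangle}=\Phi(\|\xi\|^2)$ for a function $\Phi$ that satisfies, for $x\ge0$,
$$\Phi(x)\le e^{\sigma^2x/2},\qquad\Phi'(x)\le\tfrac12\sigma^2e^{\sigma^2x/2}.$$

*Proof.* The odd moments of a coordinate of $h$ vanish, and its moment of order $2k$ is $\mu^{2k}(2k-1)!!/\prod_{j=1}^k(d+2j)$. Thus
$$\Phi(x)=\sum_{k\ge0}\frac{(\mu^2x/2)^k}{k!\prod_{j=1}^k(d+2j)}.$$
Compare coefficients with those of $e^{\sigma^2x/2}$. ∎

Let $\mathcal K$ be the set of vectors whose blocks are probability vectors. Set $\chi=1-\|\mathbf EX\|^2/S\in[0,1]$. Since $\|X\|^2=S$ and vectors in $\mathcal K$ are nonnegative,
$$\mathbf E\|X-\mathbf EX\|^2=S\chi,\qquad\|y-\mathbf EX\|^2\le S(2-\chi)\quad\text{for }y\in\mathcal K.\tag{5}$$
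Define
$$\lambda_-=e^{-\chi(e^\tau-1)/2},\qquad\eta=\tau e^{\tau(1-\chi/2)}.$$

The next lemma is the main estimate. It shows that smoothing transfers only a fraction $\eta/S$ of a gradient component into any one block.

**Lemma 3.** Fix $s$ and $a\ne a'$. Let $w=e_{sa}-e_{sa'}$ and $G(h)=\psi_s(h)(e^{h_{sa}}-e^{h_{sa'}})$. Then
$$\mathbb E\nabla G(h)=\lambda w+\varepsilon,\qquad\lambda_-\le\lambda\le e^\tau,$$
where every block of $\varepsilon$ sums to zero and has $\ell_1$ norm at most $2\eta/S$.

*Proof.* Put
$$z=\tfrac12\langle w,h\rangle,\qquad Y=Y^s+\tfrac12(e_{sa}+e_{sa'}),\qquad F(h)=\frac{\mathbf Ee^{\langle Y,h\rangle}}{\mathbf Ee^{\langle X,h\rangle}}.$$
Then $Y$ and $Y\pm w/2$ lie in $\mathcal K$, and $\langle Y,w\rangle=0$. Since $G=2F\sinh z$, the stated identity holds with
$$\lambda=\mathbb E[F\cosh z],\qquad\varepsilon=\mathbb E[2\sinh z\,\nabla F].$$
Adding a constant to a block of $h$ does not change $F$. So the blocks of $\varepsilon$ sum to zero.

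*Bounds on $\lambda$.* Jensen's inequality in the denominator gives
$$F(h)\le\mathbf Ee^{\langle Y-\mathbf EX,h\rangle}.\tag{6}$$
Write $\cosh z$ as the mean of $e^{\pm\langle w,h\rangle/2}$. Then (5), (6) and Lemma 2 give $\lambda\le e^\tau$. In the other direction,
$$\log\lambda\overset{(a)}{\ge}\mathbb E\log F\overset{(b)}{\ge}-\mathbb E\log\mathbf Ee^{\langle X-\mathbf EX,h\rangle}\overset{(c)}{\ge}-\log\mathbf Ee^{\sigma^2\|X-\mathbf EX\|^2/2}\overset{(d)}{\ge}-\frac\chi2(e^\tau-1).$$
Each of (a)–(c) uses Jensen's inequality. In addition, (a) uses $\cosh z\ge1$, (b) uses $\mathbb Eh=0$, and (c) uses Lemma 2. Step (d) uses (5) and the chord bound $e^{\sigma^2x/2}\le1+x(e^\tau-1)/(2S)$ on $[0,2S]$.

*Integration by parts.* Write $h=h_\perp+zw$ with $h_\perp\perp w$. Given $h_\perp$, the variable $z$ is uniform on an interval $[-\ell,\ell]$. The weight $\kappa=2(\cosh\ell-\cosh z)$ is nonnegative and vanishes at the endpoints. Hence, for smooth $f$,
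$$\mathbb E[2\sinh z\,f]=\mathbb E[\kappa\,\partial_wf].\tag{7}$$
Taking $f=e^{\langle\xi,h\rangle}$ gives
$$\langle\xi,w\rangle\,\mathbb E[\kappa e^{\langle\xi,h\rangle}]=\Phi(\|\xi+w/2\|^2)-\Phi(\|\xi-w/2\|^2).$$
The two arguments of $\Phi$ differ by $2\langle\xi,w\rangle$. The mean value theorem and Lemma 2 therefore give
$$\mathbb E[\kappa e^{\langle\xi,h\rangle}]\le\sigma^2\exp\Big(\tfrac12\sigma^2\max_\pm\|\xi\pm w/2\|^2\Big),$$
first for $\langle\xi,w\rangle\ne0$, and then for all $\xi$ by continuity. Together with (5) and (6), this yields
$$\mathbb E[\kappa F]\le\sigma^2e^{\tau(1-\chi/2)}=\eta/S.\tag{8}$$

*Mixed derivatives.* Let $\zeta$ be supported on one block, with $\|\zeta\|_\infty\le1$. Let $\mathbf E_h$ denote expectation after exponentially tilting the laws of $X$ and $Y$ by $h$. The variables $\langle X,w\rangle$, $\langle X,\zeta\rangle$ and $\langle Y,\zeta\rangle$ take values in $[-1,1]$. Denote their $\mathbf E_h$-means by $x$, $y$ and $y'$.

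Since $\langle Y,w\rangle=0$, we have $\partial_wF=-xF$. Therefore
$$\partial_\zeta\partial_wF=-F\big[x(y'-y)+\operatorname{Cov}_h(\langle X,w\rangle,\langle X,\zeta\rangle)\big].$$
Two applications of the Cauchy–Schwarz inequality bound the absolute value of the bracket by
$$|x|(1+|y|)+\sqrt{1-x^2}\sqrt{1-y^2}\le\sqrt{2+2|y|}\le2.$$
Now (7) with $f=\partial_\zeta F$, followed by (8), gives $|\langle\varepsilon,\zeta\rangle|\le2\eta/S$. Maximize over $\zeta$. ∎

#### Proof of Theorem 1

A nonzero block of $g$ sums to zero, so it equals
$$\sum_{a,a'}\frac{2g_{sa}^+g_{sa'}^-}{\|g_s\|_1}(e_{sa}-e_{sa'}).$$
Thus $g=\sum_ic_iw_i$, where $c_i>0$, $\sum_ic_i=\|g\|_1/2$, and each $w_i$ has the form $e_{sa}-e_{sa'}$ with $g_{sa}>0>g_{sa'}$.

By (4), $J(\theta+h)-J(\theta)=\sum_ic_iG_i(h)$, with $G_i$ as in Lemma 3. Hence $\nabla J_\mu(\theta)=\sum_ic_i(\lambda_iw_i+\varepsilon_i)$. In any coordinate, the nonzero entries of the $w_i$ have the same sign. It follows that
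$$\nabla J_\mu(\theta)=\Lambda g+u,\qquad\|u_s\|_1\le\frac\eta S\|g\|_1\quad\text{for all }s,\tag{9}$$
where $\Lambda$ is diagonal with entries in $[\lambda_-,e^\tau]$, and the blocks of $u$ sum to zero.

Suppose $\mu\le\sqrt{A/2}$, so that $\tau\le1/2$. Put $\bar\eta=\frac12e^{1/2-\chi/4}$. Then $\eta\le2\tau\bar\eta\le\bar\eta$ and $\lambda_-\ge e^{-\chi/3}$. Consequently
$$\lambda_--\bar\eta\ge e^{-1/4}\big(e^{-1/12}-\tfrac12e^{1/2}\big)>0.07>\tfrac1{15}.\tag{10}$$
By (9), $\|\nabla J_\mu(\theta)\|_1\ge(\lambda_--\eta)\|g\|_1$. This proves (i).

Now suppose $\mu\le1$. A zero-sum block satisfies $\|u_s\|\le\|u_s\|_1/\sqrt2$, and $\|g\|_1\le\sqrt{SA}\,\|g\|$. Using (9) and $\eta\le2\mu^2\bar\eta/A$, we obtain
$$\|u\|\le\eta\sqrt{A/2}\,\|g\|\le\mu^2\bar\eta\,\|g\|.$$
The inner product bound now follows from (10). Finally, $\|\Lambda-I\|\le e^\tau-1\le\mu^2(e^{1/2}-1)$, so
$$\|\nabla J_\mu(\theta)-g\|\le\big(\tfrac32e^{1/2}-1\big)\mu^2\|g\|\le\tfrac32\mu^2\|g\|.\qquad∎$$

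### 5.2 Analysis of large radii

A large perturbation produces a nearly deterministic random policy. We construct an environment in which making the rewarding action *rarer* can increase the mean return of such a policy.

Let $U(z)=z+1$ and $Z(z)=-1/z$ be the usual generators of $\mathrm{PSL}_2(\mathbb Z)$. They satisfy $Z^2=(UZ)^3=1$. Label each group element independently, by $U$ with probability $\rho$ and by $Z$ otherwise. Start at $x_0=1$ and set $x_{t+1}=x_t\cdot\operatorname{label}(x_t)$. For $\beta\in(0,1)$ define
$$f_\beta(\rho)=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb P(\operatorname{label}(x_t)=Z).$$

**Lemma 4.** We have $f_\beta(3/4)\le1-27/8192$. For $q\in(0,1)$, we have $\liminf_{\beta\uparrow1}f_\beta(1-q)\ge1-9q$.

*Proof.* The word $(UZ)^3$ traces a cycle through six distinct elements. When $\rho=3/4$, the labels follow this cycle with probability $(3/16)^3$. On that event the discounted frequency of $Z$ is $\beta/(1+\beta)\le1/2$. This proves the first claim.

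Now let $\rho=1-q$. Until it first revisits an element, the walk reads an i.i.d. sequence of letters
$$U^{n_0}ZU^{n_1}Z\cdots,\qquad\mathbb P(n_i=k)=q(1-q)^k.$$
Let $j$ be the first index $i\ge1$ with $n_i=0$. The probability that $n_i,n_{i+1}\in\{1,2,3\}$ for some $1\le i<j$ is at most
$$\sum_{i\ge1}(1-q)^{i-1}(3q)^2=9q.$$

Outside this event, we claim that no nonempty contiguous subword of $U^{n_0}Z\cdots U^{n_{j-1}}Z$ is the identity. This is clear for powers of $U$. Any other subword has the form
$$U^k(ZU^{m_1})\cdots(ZU^{m_r})ZU^{k'},$$
where $r\ge0$, every $m_i\ge1$, and no two consecutive $m_i$ are at most $3$.

We follow the image of $\infty$, as in the classical continued fraction argument. The map $ZU^{k'}$ sends it to $0$, and $ZU^m$ sends $-y$ to $-1/(m-y)$. If $y\in[0,1/2]$ and $m\ge1$, the new $y$ lies in $[0,2]$. If $y\in[0,2]$ and $m\ge4$, it lies in $[0,1/2]$. The image of $\infty$ therefore stays finite, which proves the claim.

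So the walk reads the whole word without a revisit. The next letter is $Z$, and the walk then alternates forever between two elements labeled $Z$. The second claim follows from Fatou's lemma. ∎

We also use a theorem of Diaconis and Freedman [3]. For $1\le k\le n-4$, the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ are within total variation distance $2(k+3)/(n-k-3)$ of independent standard normals. It applies to $h/\sigma$ with $n=d+2$, because deleting two coordinates of a uniform point on a sphere gives a uniform point in a ball.

#### Proof of Theorem 2

*The MDP.* Let $\delta=2\cdot10^{-4}$ and $q=\delta/10$. By Lemma 4, choose $\beta$ with $f_\beta(1-q)\ge1-\delta$. Choose an integer $H$ with $\beta^H\le\delta$, and let $k=2^H$.

Let $\Gamma$ be the reduction of $\mathrm{PSL}_2(\mathbb Z)$ modulo a prime. Take the prime so large that $|\Gamma|\ge8k/\delta$ and that reduction is injective on products of at most $H$ letters. None of these choices depends on $A$.

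The nonterminal states are $s_0$ and the elements of $\Gamma$, and $\gamma=1$. The dynamics are as follows.

- At $s_0$, every action pays $0$ and leads to a uniform element of $\Gamma$.
- At $x\in\Gamma$, action $1$ pays $0$ and leads to $xU$. Every other action pays $1-\beta$ and leads to $xZ$.
- Each move from an element of $\Gamma$ is replaced by termination with probability $1-\beta$.

Then $\inf J=0$ and $J^*=1$, and both (A1) and (A2) hold. Set $C=2Hk\sqrt{2S}/\delta$, which is an absolute constant. If $\mu\ge C\sqrt A$, then $\sigma\ge2Hk/\delta$.

*Reduction to one variable.* Let $\theta^t$ have entry $t$ at each $(x,1)$ with $x\in\Gamma$, and zeros elsewhere. Then
$$J(\theta^t)=\frac{A-1}{e^t+A-1},\tag{11}$$
so $\nabla J(\theta^t)\ne0$. Put $j(t)=J_\mu(\theta^t)$.

The function $J_\mu$ does not depend on block $s_0$. It is invariant under left translations of $\Gamma$ and under permutations of the actions $2,\dots,A$. Hence $\nabla J_\mu(\theta^t)$ has the same block $(c,c',\dots,c')$ at every $x\in\Gamma$. Here $c+(A-1)c'=0$ and $j'(t)=|\Gamma|c$. Thus every zero of $j'$ gives a spurious stationary point.

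*Comparison with the labeled walk.* Let $\xi_1,\dots,\xi_A$ be independent $N(0,\sigma^2)$ variables, and put
$$\Xi_t=t+\xi_1-\log\sum_{a\ge2}e^{\xi_a},\qquad\rho(t)=\mathbb P(\Xi_t>0).$$
The function $\rho$ is continuous and increases from $0$ to $1$. We claim that
$$|j(t)-f_\beta(\rho(t))|\le4\delta\quad\text{for all }t.\tag{12}$$
By symmetry, $j(t)=\mathbb EV_{\theta^t+h}(1)$. We make four changes to this expression, each costing at most $\delta$.

1. Keep only the rewards of the first $H$ steps. The resulting value lies in $[0,1]$ and depends on at most $k$ blocks of $h$.
2. Replace the entries of those blocks by independent $N(0,\sigma^2)$ variables. By [3], the cost is at most $2(kA+3)/(SA-kA-1)\le8k/S$. The probabilities of action $1$ at these states are now independent copies of $1/(1+e^{-\Xi_t})$.
3. Round each of these probabilities to the nearer of $0$ and $1$. The density of $\Xi_t$ is at most $1/\sigma$, so each mean rounding error is at most $\mathbb Ee^{-|\Xi_t|}\le2/\sigma$. Coupling the two walks for $H$ steps bounds the cost by $2Hk/\sigma$.
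4. By the injectivity of the reduction, what remains is the sum of the first $H$ terms of $f_\beta(\rho(t))$. Restore the other terms.

This proves (12).

*The stationary point.* Choose $t_1<t_2$ with $\rho(t_1)=3/4$ and $\rho(t_2)=1-q$. By (12) and Lemma 4,
$$j(t_1)<0.998,\qquad j(t_2)\ge1-5\delta=0.999.$$
Since $h$ is bounded, $j(t)\to0$ as $t\to\infty$. So $j$ attains its maximum over $[t_1,\infty)$ at some $t^*>t_1$. There $j'(t^*)=0$ and $j(t^*)\ge0.999$.

Let $\bar\xi$ be the mean of $\xi_2,\dots,\xi_A$. Jensen's inequality gives $\Xi_t\le t-\log(A-1)+\xi_1-\bar\xi$. The variable $\xi_1-\bar\xi$ is a centered normal with standard deviation at least $\sigma$. Therefore $\rho(t^*)\ge3/4$ forces $t^*-\log(A-1)\ge\sigma/2$. By (11), $J(\theta^{t^*})\le e^{-\sigma/2}\le0.001$. ∎

### 5.3 Analysis of OffP-SF

We need a version of the non-uniform smoothness inequality of [10] that is valid in the present setting.

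**Lemma 5.** With $K=4\sqrt S$, for all $\theta$ and $h$,
$$\|\nabla^2J(\theta)\|\le K\|\nabla J(\theta)\|,\qquad\|\nabla J(\theta+h)-\nabla J(\theta)\|\le(e^{K\|h\|}-1)\|\nabla J(\theta)\|.$$

*Proof.* Expand (4) to second order, using $\sum_ag_{sa}=0$:
$$h^\top\nabla^2J(\theta)h=\sum_{s,a}g_{sa}h_{sa}^2+2\sum_s\langle\mathbf EY^s-\mathbf EX,h\rangle\langle g_s,h_s\rangle.$$
Since $\|\mathbf EY^s-\mathbf EX\|\le\sqrt{2S}$, the absolute value is at most $(1+2\sqrt{2S})\|g\|\|h\|^2$. The second inequality follows from the first by Grönwall's inequality. ∎

**Lemma 6.** Under (A1), the matrices $W_\theta$ are uniformly bounded, and (A3) holds for some $p\in(1,2]$.

*Proof.* There are $c<\infty$ and $\beta<1$ such that $\gamma^t\mathbb P_\pi(T>t)\le c\beta^t$ for all stationary policies and all initial states. This is immediate if $\gamma<1$. Otherwise, every policy terminates within $S$ steps with positive probability, and compactness makes this uniform. The bound on $W_\theta$ follows.

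Let $\omega_t$ be the product of the importance ratios up to time $t$. Since $\omega_t\le b_{\min}^{-(t+1)}$,
$$\mathbb E_b\big[(\gamma^t\omega_t)^p\mathbf 1\{T>t\}\big]\le b_{\min}^{-(p-1)(t+1)}\gamma^t\,\mathbb P_{\pi_\theta}(T>t).$$
Choose $p\in(1,2]$ with $\beta<b_{\min}^{p-1}$, and sum over $t$ using Minkowski's inequality. ∎

Let $\mathbb E_k$ denote expectation given the past. By (3), (A3) and Minkowski's inequality,
$$\mathbb E_k\|\widehat\nabla_k\|^p\le(dB/\mu)^p.\tag{13}$$

#### Proof of Theorem 3

*Removing the noise.* We absorb the noise into the iterate, a standard device in stochastic approximation (cf. [8]). Let $\xi_k=\widehat\nabla_k-\nabla J_\mu(\theta_k)$. For real martingale differences $M_i$ and $1\le p\le2$, one has $\mathbb E|\sum M_i|^p\le2\sum\mathbb E|M_i|^p$ [18]. By (13), the martingale $\sum\alpha_k\xi_k$ is therefore bounded in $L^p$, and it converges almost surely.

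Fix a sample path on which it converges, and put $\vartheta_k=\theta_k+\sum_{j\ge k}\alpha_j\xi_j$. Then
$$\vartheta_{k+1}=\vartheta_k+\alpha_k\nabla J_\mu(\theta_k),\qquad\vartheta_k-\theta_k\to0.\tag{14}$$
Below, $k$ is large. The letters $c,c'$ denote positive constants independent of $k$, and $\asymp$ means equality up to such constants. By Lemma 6, $V_\theta$, $D_\theta$ and $\nabla J$ are uniformly bounded.

*Ascent.* Let $g_k=\nabla J(\vartheta_k)$, and let $\mathcal B_k$ be the ball of radius $\mu+1$ about $\vartheta_k$. By Lemma 5, we have $\|\nabla J\|\asymp\|g_k\|$ and $\|\nabla^2J\|\le c'\|g_k\|$ on $\mathcal B_k$. Hence $\|\nabla^2J_\mu\|\le c'\|g_k\|$ within distance $1$ of $\vartheta_k$. Using Theorem 1(i) for the lower bound, we also have $\|\nabla J_\mu(\theta_k)\|\asymp\|g_k\|$.

The segment from $\vartheta_k$ to $\vartheta_{k+1}$ lies within distance $o(1)$ of $\theta_k$. On it, $\nabla J_\mu=\nabla J_\mu(\theta_k)+o(\|g_k\|)$. Therefore
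$$J_\mu(\vartheta_{k+1})-J_\mu(\vartheta_k)\ge c\,\alpha_k\|g_k\|^2.$$
As $J_\mu$ is bounded, $\sum\alpha_k\|g_k\|^2<\infty$.

*Convergence of the values.* By (1), (A2) and Lemma 6, we have $\|\nabla V_\theta(s)\|\le c'\|\nabla J(\theta)\|$ for all $s$ and $\theta$. Thus both $g_k$ and $V_{\vartheta_k}$ change by at most $c'\alpha_k\|g_k\|^2$ in one step, and both sequences converge. Since $\sum\alpha_k=\infty$, the limit of $g_k$ is zero.

Let $V_\infty$ be the limit of $V_{\vartheta_k}$. The oscillation of $V_\theta$ on $\mathcal B_k$ is at most $c'\|g_k\|$. So, uniformly over $\theta\in\mathcal B_k$, we have $V_\theta\to V_\infty$ and
$$D_\theta(s,a)\to D_\infty(s,a):=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\infty(s')-V_\infty(s).$$

*Optimality.* Suppose that $D_\infty(s,a^*)>0$ for some $s$ and $a^*$. Put
$$y_k(a)=e^{-\vartheta_{k,sa}},\qquad\zeta_k=\alpha_k\Big/\sum_ae^{\vartheta_{k,sa}}.$$
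On $\mathcal B_k$, we have $\alpha_k\nu_\theta(s)\pi_\theta(a|s)\asymp\zeta_k/y_k(a)$. By (1) and (14), the increment of $\vartheta_{k,sa}$ is at most $c'\zeta_k/y_k(a)$ in absolute value. For $a=a^*$ it is at least $c\,\zeta_k/y_k(a^*)$. These increments tend to zero, so
$$|y_{k+1}(a)-y_k(a)|\le c'\zeta_k,\qquad y_{k+1}(a^*)\le y_k(a^*)-c\,\zeta_k.$$

The second inequality and $y_k(a^*)>0$ give $\sum\zeta_k<\infty$. The first then shows that every $y_k(a)$ is bounded, so the entries of block $s$ of $\vartheta_k$ are bounded below. As in [1], their sum is conserved, here by (14). They are therefore also bounded above. But then $\zeta_k\ge c\,\alpha_k$, which contradicts $\sum\alpha_k=\infty$.

Hence $D_\infty\le0$. It follows that $(I-\gamma P_\theta)V_\infty\ge r_\theta$ for every $\theta$. Multiplying by $W_\theta\ge0$ gives $V_\infty\ge V_\theta$. Thus $J(\theta_k)\to V_\infty(s_0)=J^*$. ∎

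#### Proof of Theorem 4

Assumption (A3) implies $|J|\le B$. Let $q=\min(p,2)$ and $g=\nabla J(\theta)$. For every $h$,
$$|J(\theta+h)-J(\theta)-\langle g,h\rangle|\le\frac{\|g\|}K(K\|h\|)^q+2B(K\|h\|)^p.\tag{15}$$
Indeed, if $K\|h\|\le1$, then Lemma 5 bounds the left side by $K\|g\|\|h\|^2$. Otherwise we use the bound $\|g\|\|h\|+2B$.

Apply (15) with $\theta=\theta_k$ and $h=\alpha\widehat\nabla_k$, where $\alpha=N^{-1/p}$. This gives
$$\begin{aligned}\mathbb E_kJ(\theta_{k+1})-J(\theta_k)&\overset{(a)}{\ge}\frac\alpha{15}\|g\|^2-\frac{\|g\|}K(\alpha M)^q-2B(\alpha M)^p\\&\overset{(b)}{\ge}\frac\alpha{30}\|g\|^2-\frac{15(\alpha M)^{2q}}{2\alpha K^2}-2B(\alpha M)^p.\end{aligned}$$
Step (a) uses Theorem 1(ii) and (13), and step (b) is Young's inequality. Taking expectations and summing over $k<N$, we obtain
$$\mathbb E\|\nabla J(\theta_R)\|^2\le\frac{60B}{\alpha N}+60BM^p\alpha^{p-1}+\frac{225}{K^2}M^{2q}\alpha^{2q-2}.$$
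The result follows because $1/(\alpha N)=\alpha^{p-1}$, $2q-2\ge p-1$ and $K^2\ge16$. ∎

## 6 Conclusions and future work

For tabular softmax policies, the bias caused by ball smoothing is proportional to the gradient itself. Smoothing first creates stationary points at a radius of order $\sqrt A$, and below $\sqrt{A/2}$ an SF algorithm has no need to shrink its radius.

Three questions remain. Our constant $C$ is very large, and the limiting behavior of $\mu^*(A)/\sqrt A$ is unknown. The point in Theorem 2 is a local maximum along a line, but we have not shown that it is one in $\mathbb R^d$; whether smoothing can create a local maximum is open. Finally, it would be useful to know whether Theorem 3 holds without (A2).
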